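\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\EQ}{\textsc{Equi}}
\newcommand{\RT}{\textsc{Root}}
\newcommand{\LP}{\textsc{Laps}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Par}{\operatorname{\mathsf{par}}}
\newcommand{\Seq}{\operatorname{\mathsf{seq}}}
\newcommand{\PS}{\textsf{Par-Seq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Non-Clairvoyant Scheduling of Series-Parallel Sets:\\
Where Fairness Stops Being Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler seldom knows how long a job will run or how well it will use its processors. It often does know how the jobs depend on one another. We study this situation in the model of Edmonds \emph{et al.}, where jobs go through hidden phases with arbitrary non-decreasing sublinear speed-up functions. For a set of $n$ independent jobs, Robert and Schabanel showed that the best competitive ratio for the makespan is $\Theta(\ln n/\ln\ln n)$, and that equal sharing (\EQ) attains it.

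We show that neither the logarithmic ratio nor the optimality of \EQ{} extends to series-parallel (fork-join) sets, \emph{even when the scheduler is given the precedence graph}, and we determine what replaces them. Let $\kappa$ be the width of the graph, and give the scheduler $s$ times as many processors as the optimum, with $1\leq s\leq\kappa$. The optimal ratio is $\Theta((\kappa/s)^{1/3})$, both for the makespan and for the setflowtime of a batch of sets. In comparison, \EQ{} has makespan ratio $\Theta(\sqrt\kappa)$ at $s=1$. When the sets arrive over time and $s\geq1+\epsilon$ for a fixed $\epsilon>0$, the optimal ratio is $\Theta(\sqrt{\kappa/s})$. The algorithms are deterministic, and the lower bounds hold for randomized algorithms. These lower bounds use graphs of size at least exponential in $\kappa$. In terms of the number $n$ of jobs, we prove a lower bound of $\Omega(n^{1/70})$ for constant $s$.
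\end{abstract}

\section{Introduction}

Processors usually have to be handed out before anyone knows what the jobs will do with them. Motwani, Phillips and Torng~\cite{MPT} made this precise with non-clairvoyant algorithms, which learn the size of a job only when it ends. Edmonds, Chinn, Brecht and Deng~\cite{ECBD} also hid the parallelism of the jobs: a job is a sequence of phases, each with its own unknown speed-up function. They proved that \EQ, which shares the processors equally, is $(2+\sqrt3)$-competitive for the flowtime of a batch of jobs. With release dates, \EQ{} has a constant ratio at speed $2+\epsilon$~\cite{Edm}, and its variant \LP{} has one at speed $1+\epsilon$~\cite{EP}. Robert and Schabanel~\cite{RS07} considered batches of \emph{sets} of at most $n$ independent jobs, where a set is done when its last job is. They showed that equal sharing among the sets and within each set is $O(\ln n/\ln\ln n)$-competitive, and that no algorithm does better, even for a single set. They later allowed each set to be a precedence graph that the scheduler discovers as it runs~\cite{RS08}. With release dates, equal sharing is then $(2+\epsilon)$-speed $O(\kappa/\epsilon)$-competitive, where $\kappa$ is the largest number of independent jobs in a set. That article also gives upper and lower bounds for particular families of graphs, among them series-parallel graphs, again with the graph hidden. These two articles are the closest to the present one.

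Precedence constraints are much better understood when the parallelism of the jobs is known. Constant ratios are then achievable for the makespan in several standard models~\cite{Gra,FKST,PS}. Garg, Gupta, Kumar and Singla~\cite{GGKS} obtain a constant ratio for the weighted completion time of one-processor jobs of unknown sizes in a known graph. For the maximum flowtime of out-trees of unit jobs, there is a constant-competitive algorithm if each tree is shown on arrival~\cite{AMNP}, while hiding the structure forces a ratio linear in the number of processors~\cite{ADPZ}. One may thus hope that the logarithmic bound of~\cite{RS07} survives precedence constraints as long as the graph is known. It clearly does for a sequence of sets separated by barriers, since both the optimum and the makespan of \EQ{} add up along the sequence.

In this paper we take the next step and let such sequences be nested inside one another. This gives the series-parallel graphs of fork-join programs. The scheduler knows the graph, but nothing about the jobs. The role of $n$ is played by the width $\kappa$, which equals $n$ for independent jobs. We prove that every algorithm, even a randomized one with $s$ times more processors, has ratio $\Omega((\kappa/s)^{1/3})$ for the makespan (Theorem~\ref{thm:ms}) and $\Omega(\sqrt{\kappa/s})$ for the setflowtime with release dates (Theorem~\ref{thm:sft}). Both bounds are tight for $s\leq\kappa$, the second one provided $s$ is bounded away from $1$. The matching algorithm, \RT, is not fair. At each fork it weights a narrow branch by its width and a wide branch in proportion to the square root of its width. Equal sharing is polynomially worse: its makespan ratio is $\Theta(\sqrt\kappa)$. With release dates, our result improves the ratio $O(\kappa)$ of~\cite{RS08} to $O(\sqrt\kappa)$ and the speed to $1+\epsilon$, in the case of known series-parallel graphs.

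Both exponents come from one trade-off. A scheduler that is prepared to inflate the parallel work by a factor $A$ has to inflate the sequential work by a factor $B$, where $AB^2\approx\kappa$. For a batch the two factors are balanced. With release dates, $A$ cannot exceed the extra speed.

Two questions remain open. For known graphs that are not series-parallel, we only place the optimal makespan ratio between $\Omega(\kappa^{1/3})$ and $O(\sqrt\kappa)$. Also, our bounds are tight in the width and not in the number $n$ of jobs. We show that the ratio is polynomial in $n$ too (Proposition~\ref{prop:n}), but we do not determine that exponent.

Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:mark} recalls how arbitrary speed-up functions reduce to two regimes. Section~\ref{sec:one} treats a single set and contains the two main arguments. Section~\ref{sec:many} treats collections of sets.

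\section{Non-clairvoyant scheduling of series-parallel sets}
\label{sec:model}

\paragraph{The problem.}
A \emph{series-parallel set} is one of the following:
\begin{itemize}
\item a single job, which has \emph{width} $1$;
\item a series composition $H_1;H_2$, in which every job of $H_1$ precedes every job of $H_2$, and whose width is the larger of the two widths;
\item a parallel composition $H_1\,\|\,H_2$, with no constraint between $H_1$ and $H_2$, and whose width is the sum of the two widths.
\end{itemize}
The width is the largest number of pairwise independent jobs. We fix one such binary decomposition of each set and call its subexpressions \emph{nodes}.

An instance consists of series-parallel sets $S_1,\ldots,S_m$ of width at most $\kappa$, with release dates $r_1,\ldots,r_m$. It is a \emph{batch} if all $r_i=0$. A job is \emph{available} if it is released and uncompleted and all its predecessors are completed. A node is \emph{active} if it contains an available job. A schedule on $s$ processors allots to the available jobs non-negative real amounts of processors that sum to at most $s$. Allocations are piecewise constant in time, and every job must eventually complete. The integral of an allocation over time is called \emph{processor-time}. If $S_i$ completes at time $c_i$ in a schedule $\cA$, the \emph{setflowtime} is $F(\cA)=\sum_i(c_i-r_i)$. For a single set released at time $0$, this is the \emph{makespan}. We normalize the optimum to one processor, and write $\OPT$ for the infimum of $F$ over one-processor schedules.

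\paragraph{Speed-up functions.}
Jobs are as in~\cite{ECBD,RS07}. A job is a finite sequence of phases. A phase has an amount of work and a speed-up function $\Gamma$, and while the job is available and holds $\rho$ processors, its current phase advances at rate $\Gamma(\rho)$. The function $\Gamma$ is non-decreasing, and $\Gamma(\rho)/\rho$ is positive and non-increasing for $\rho>0$ (\emph{sublinearity}). A phase is \emph{sequential} if $\Gamma(\rho)=1$ for all $\rho\geq0$, and \emph{parallel} if $\Gamma(\rho)=\rho$. A \PS{} job has a parallel phase and then a sequential phase, one of which may be missing. For a set $S$ of \PS{} jobs, $\Par(S)$ is the total parallel work, and $\Seq(S)$ is the largest total sequential work on a chain.

\paragraph{Non-clairvoyant scheduling.}
The algorithm receives the whole precedence graph of a set at its release date. After that it only observes completions of jobs. It is \emph{$s$-speed $c$-competitive} if, with $s$ processors, its setflowtime is at most $c\cdot\OPT$ on every instance. For a randomized algorithm we take the expected setflowtime, with the instance fixed in advance.

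\medskip
The first theorem follows from Fact~\ref{fact:equi} and Propositions~\ref{prop:ms} and~\ref{prop:mslow}. The second one also uses Propositions~\ref{prop:batch}, \ref{prop:laps} and~\ref{prop:rellow}.

\begin{theorem}[Makespan minimization]\label{thm:ms}
Let $1\leq s\leq\kappa$, and consider one series-parallel set of width at most $\kappa$ with a known graph. \RT{} is $s$-speed $4(\kappa/s)^{1/3}$-competitive. No non-clairvoyant algorithm, deterministic or randomized, is $s$-speed $c$-competitive with $c<\frac17(\kappa/s)^{1/3}$, even on \PS{} jobs. At $s=1$, the ratio of \EQ{} lies between $\frac12\sqrt\kappa$ and $2\sqrt\kappa+1$.
\end{theorem}

\begin{theorem}[Setflowtime minimization]\label{thm:sft}
Let $1\leq s\leq\kappa$, and consider series-parallel sets of width at most $\kappa$ whose graphs are known on release.
\begin{enumerate}
\item On batches, \EQ$\circ$\RT{} is $s$-speed $8(\kappa/s)^{1/3}$-competitive, and the lower bound of Theorem~\ref{thm:ms} applies.
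\item With release dates, \LP$\circ$\RT{} is $s$-speed $250\,\epsilon^{-3}\sqrt{\kappa/s}$-competitive if $0<\epsilon\leq1$ and $s\geq1+\epsilon$. No non-clairvoyant algorithm, deterministic or randomized, is $s$-speed $c$-competitive with $c<\frac1{111}\sqrt{\kappa/s}$, even on \PS{} jobs.
\end{enumerate}
\end{theorem}

\section{Reduction to sequential and parallel instants}
\label{sec:mark}

We use the reduction of~\cite{Edm,RS07} in a form that labels the schedule and leaves the instance unchanged. Let $\cA$ be the schedule of an algorithm, and $\cO$ any one-processor schedule of the same instance.

\begin{lemma}\label{lem:mark}
For each job $J$, the instants at which $J$ is available in $\cA$ can be labeled \emph{sequential} or \emph{parallel} so that:
\begin{itemize}
\item the sequential instants have total length at most the time for which $J$ is available in $\cO$;
\item the processor-time that $J$ receives in $\cA$ at parallel instants is at most the processor-time that it receives in $\cO$.
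\end{itemize}
\end{lemma}

\begin{proof}
When $J$ makes no progress in $\cA$, it holds no processors. Label these instants parallel. Cut the work of $J$ into finitely many pieces, each lying in one phase and executed with a constant allocation $\rho$ in $\cA$ and $\rho^*$ in $\cO$. Consider a piece of work $u$. If $\rho\geq\rho^*$, label its instants sequential. Its durations satisfy $u/\Gamma(\rho)\leq u/\Gamma(\rho^*)$. Otherwise label them parallel. By sublinearity, its processor-times satisfy $\rho u/\Gamma(\rho)\leq\rho^*u/\Gamma(\rho^*)$. Sum over the pieces.
\end{proof}

For a node $H$, let $W(H)$ be the processor-time that its jobs receive in $\cA$ at their parallel instants. Let $D(H)$ be the maximum, over the chains of $H$, of the total length of the sequential instants of the jobs on the chain. Then $W$ is additive under both compositions, and
\[
D(H_1;H_2)=D(H_1)+D(H_2),\qquad D(H_1\,\|\,H_2)=\max(D(H_1),D(H_2)).
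\]
Let $F_i^*$ be the flowtime of $S_i$ in $\cO$, and $W_i^*$ the processor-time it receives there. The jobs of a chain are available at disjoint times in $\cO$, so
\begin{equation}\label{eq:opt}
D(S_i)\leq F_i^*\qquad\text{and}\qquad W(S_i)\leq W_i^*\leq F_i^*.
\end{equation}
Our upper bounds compare $\cA$ to an arbitrary $\cO$, and hence to $\OPT$.

We also need Graham's \emph{critical chain}~\cite{Gra}. In a schedule of a set, start from the job that completes last and move repeatedly to the predecessor that completes last. The resulting chain has an available job whenever the set is active.

\begin{fact}\label{fact:greedy}
A set $S$ of \PS{} jobs, possibly partly executed, can be completed on one processor within time $\Par(S)+\Seq(S)$.
\end{fact}

\begin{proof}
Whenever some available job is in a parallel phase, give it the processor. This happens for time at most $\Par(S)$. At all other times the critical chain is executing sequential work.
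\end{proof}

\section{The single set case}
\label{sec:one}

\subsection{\RT{} algorithm}

We first see what equal sharing achieves. Here \EQ{} divides the processor equally among the available jobs. The example uses the familiar device of one key job per layer (see, e.g.,~\cite{ADPZ}).

\begin{example}\label{ex:comb}
Let $\ell=\lfloor\sqrt{\kappa-1}\rfloor$, and let $C_0$ be a sequential job of work $1$. Let $C_j$ be the parallel composition of $\ell$ sequential jobs of work $1$ and of $P;C_{j-1}$, where $P$ is a parallel job of work $1/(\ell+1)$. The width of $C_\ell$ is $\ell^2+1\leq\kappa$. Under \EQ{} each layer takes one time unit, so the makespan is $\ell+1\geq\sqrt\kappa$. Sharing equally among the uncompleted branches of each $(\ell+1)$-way fork gives the same schedule. Since $\Par(C_\ell)\leq1$ and $\Seq(C_\ell)=1$, we have $\OPT\leq2$.
\end{example}

\begin{fact}\label{fact:equi}
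At $s=1$, the makespan ratio of \EQ{} is at least $\frac12\sqrt\kappa$ on series-parallel sets of width at most $\kappa$. It is at most $2\sqrt\kappa+1$ on all precedence graphs of width at most $\kappa$.
\end{fact}

\begin{proof}
The lower bound is Example~\ref{ex:comb}. For the upper bound, note that Lemma~\ref{lem:mark} and~\eqref{eq:opt} hold for any graph. Suppose that $N$ jobs are available at some instant, and that it is a parallel instant for $q$ of them. Distinguishing $N\leq\sqrt\kappa$ from $N>\sqrt\kappa$, we get
\[
1\leq\sqrt\kappa\,\frac qN+\mathbf 1_{q=0}+\frac{N-q}{\sqrt\kappa}.
\]
Integrate over time. The first term gives $\sqrt\kappa\,W(S)$. The second gives at most $D(S)$, by the critical chain. The third gives at most $\sqrt\kappa\,D(S)$, because $\kappa$ chains cover the jobs by Dilworth's theorem. Conclude by~\eqref{eq:opt}.
\end{proof}

A scheduler that sees the graph of Example~\ref{ex:comb} can favor the wide branch. \RT{} does so by a rule with one real parameter $h\in[1,\kappa]$. A node of width $k$ has \emph{weight} $\min(k,\sqrt{hk})$, and the processors given to the set are passed down its decomposition:
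\begin{itemize}
\item a node with one active child passes all its processors to that child;
\item a parallel node with two active children divides its processors in proportion to their weights.
\end{itemize}
The weights never change, so the proportions change only when a job completes.

\subsection{Analysis of \RT{} for makespan minimization}

For use in Section~\ref{sec:many}, we let the amount of processors given to the set vary with time. Let $x_H(t)$ be the amount that reaches node $H$. If $H$ has width $k$, define
\[
A_H=\min(k,h),\qquad B_H=\max(1,\sqrt{k/h}).
\]
Both are non-decreasing in $k$. The weight of $H$ is $A_HB_H$, and $A_HB_H^2=k$. For $u,g\geq0$ let
\[
\Psi(u,g)=\frac{ug}{u+g},\qquad \Psi(0,0)=0.
\]
This function is non-decreasing in each argument and at most $\min(u,g)$.

\begin{lemma}\label{lem:key}
Under \RT, for every node $H$ and every $g\geq0$,
\[
\int\Psi\Bigl(\frac{x_H(t)}{A_H},\,g\Bigr)dt\;\leq\;W(H)+g\,B_H\,D(H),
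\]
where the integral is over the time during which $H$ is active.
\end{lemma}

\begin{proof}
We argue by induction on $H$. For a single job $A_H=B_H=1$. The integrand is at most $x_H(t)$ at parallel instants and at most $g$ at sequential instants, which gives the claim.

Otherwise write $k,A,B,x$ for the parameters of $H$, and $k_i,A_i,B_i,x_i$ for those of its children $H_1,H_2$. We have $A_i\leq A$ and $B_i\leq B$. If $H=H_1;H_2$, it suffices to add the inequalities of the two children for the same $g$.

Let $H=H_1\,\|\,H_2$, and number the children so that $H_1$ completes no earlier than $H_2$. Apply the induction hypothesis to $H_1$ with $g$, and to $H_2$ with $g_2=g(B-B_1)/B_2$. Since $gB_1+g_2B_2=gB$, the two right-hand sides add up to at most $W(H)+gBD(H)$. It remains to compare the integrands.

When only $H_1$ is active, $x_1=x$ and $\Psi(x/A_1,g)\geq\Psi(x/A,g)$. When both children are active, put
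\[
\omega=A_1B_1+A_2B_2,\qquad u=x/A,\qquad y_i=AB_i/\omega.
\]
Then $x_i/A_i=uy_i$ and $y_1+y_2\geq1$. We must show that
\begin{equation}\label{eq:point}
\Psi(uy_1,g)+\Psi(uy_2,g_2)\geq\Psi(u,g).
\end{equation}
This is clear if $g=0$ or $y_1\geq1$. So let $g>0$ and $y=y_1<1$. We claim that
\begin{equation}\label{eq:g2}
(1-y)B_2\leq(1+y)(B-B_1).
\end{equation}
Multiply both sides by $\omega$. Using $\omega=k_1/B_1+k_2/B_2\geq k/B=AB$, we find
\begin{align*}
(\omega-AB_1)B_2&=k_2-(A-A_1)B_1B_2,\\
(\omega+AB_1)(B-B_1)&\geq A(B^2-B_1^2)=k_2-(A-A_1)B_1^2.
\end{align*}
Either $A_1=A$, or $k_1<h$ and then $B_1=1\leq B_2$. In both cases~\eqref{eq:g2} follows.

We thus have $y_2\geq1-y$ and $g_2\geq g\frac{1-y}{1+y}$. The left-hand side of~\eqref{eq:point} is therefore at least
\[
y\cdot\frac{ug}{uy+g}+(1-y)\cdot\frac{ug}{u(1+y)+g}.
\]
The function $a\mapsto ug/(ua+g)$ is convex, and $y\cdot y+(1-y)(1+y)=1$. So this sum is at least $ug/(u+g)$, which proves~\eqref{eq:point}.
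\end{proof}

Let $b=\sqrt{\kappa/h}$. A set $S$ of width at most $\kappa$ has $A_S\leq h$ and $B_S\leq b$. Hence, for all $g\geq0$,
\begin{equation}\label{eq:root}
\int\Psi\bigl(x_S(t)/h,\,g\bigr)\,dt\leq W(S)+g\,b\,D(S).
\end{equation}

\begin{proposition}\label{prop:ms}
For $1\leq s\leq\kappa$, \RT{} with $h=(s^2\kappa)^{1/3}$ is $s$-speed $4(\kappa/s)^{1/3}$-competitive for the makespan.
\end{proposition}

\begin{proof}
We have $1\leq h\leq\kappa$ and $h/s=b=(\kappa/s)^{1/3}$. Apply~\eqref{eq:root} with $x_S=s$ and $g=s/h$. The integrand equals $s/(2h)$, so the makespan is at most $2\frac hsW(S)+2bD(S)$. Conclude by~\eqref{eq:opt}.
\end{proof}

\subsection{\RT{} is optimal up to a constant factor}
\label{sec:low}

We follow Yao's principle~\cite{Yao}, and replace the limit on processors by a price. A \emph{random instance} is a fixed series-parallel graph together with a finitely supported distribution of the jobs on its vertices. A \emph{strategy} for it is a deterministic non-clairvoyant algorithm that completes every instance in the support. It may depend on the distribution and may use any number of processors. Its \emph{cost} is the makespan plus the processor-time it allots. We use three simple operations.

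\emph{Scaling.} Let $\lambda I$ be $I$ with all works multiplied by $\lambda>0$. This is a change of time unit, so it multiplies $\Par$, $\Seq$ and the optimal expected cost by $\lambda$.

\emph{Restriction.} Suppose that a node $H$ of a larger instance holds a copy of $I$ that is independent of everything else, and fix everything else. The whole run can then be simulated from the completion times in $H$ alone. So the allocations inside $H$, from the time it becomes active, form a strategy for $I$. The \emph{cost of $H$} is the cost of this strategy: the time for which $H$ is active plus the processor-time that $H$ receives.

\emph{Averaging.} Let $I^{(M)}$ be the series composition of $M$ independent copies of $\frac1MI$. It has the same width as $I$. By restriction, a lower bound on the expected cost of $I$ also holds for $I^{(M)}$. Each of $\Par(I^{(M)})$ and $\Seq(I^{(M)})$ is an average of $M$ bounded independent identically distributed variables. It therefore converges in $L^1$ to its mean as $M\to\infty$.

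\medskip
Fix $\alpha\in(0,1)$. A random instance $I$ of \PS{} jobs is \emph{$\sigma$-hard} if every strategy has expected cost at least $1$, while
\[
\E\Par(I)\leq3\alpha\qquad\text{and}\qquad\E\Seq(I)\leq\sigma.
\]
The next lemma lowers $\sigma$ at the price of one unit of width. It places one new job beside two consecutive copies of a hard instance. Most of the time this job is a sequential decoy. With probability $\alpha$ it starts with a little parallel work, and its sequential phase can overlap with the first copy only if the strategy has paid for that work in time. The length of the second copy is chosen so that, in either case, the new job adds almost nothing to $\Seq$.

\begin{lemma}\label{lem:step}
If there is a $\sigma$-hard instance of width $k$ with $\sigma\leq1$, then there is a $\sigma'$-hard instance of width $k+1$ with $1/\sigma'^2=1/\sigma^2+\alpha/2$.
\end{lemma}

\begin{proof}
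Let $0<\delta\leq\sigma/6$ be small. By averaging, there is a $\sigma$-hard instance $I$ of width $k$ with $\E(\Seq(I)-\sigma)^+\leq\delta$. Let $I_1,I_2$ be independent copies of $I$. Put
\[
L=2/\sigma\geq2,\qquad w=\alpha\sigma,\qquad\Lambda=(1-\alpha)L+\alpha<L.
\]
The new instance is $I'=(I_1;\lambda I_2)\,\|\,J$, where $\lambda$ and the job $J$ are chosen by an independent coin:
\begin{itemize}
\item \emph{decoy}, with probability $1-\alpha$: $\lambda=L-1$, and $J$ is sequential with work $2$;
\item \emph{trap}, with probability $\alpha$: $\lambda=\delta$, and $J$ has parallel work $w$ and then sequential work $\sigma$.
\end{itemize}
The graph does not depend on the coin, and its width is $k+1$.

\emph{The cost.} Fix a strategy. In the decoy case, let $\theta$ be the first time at which one of the following happens:
\begin{enumerate}
\item[(a)] $I_1$ completes;
\item[(b)] the processor-time received by $J$ reaches $w$;
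\item[(c)] the time reaches $2$.
\end{enumerate}
Break ties in this order. Before $\theta$, the second copy has not started, and $J$ cannot have completed under either outcome of the coin. So for a given $I_1$, the run on $[0,\theta)$ is the same for both outcomes and for all $I_2$. In particular, which of (a), (b), (c) occurs depends only on $I_1$. Let $p_a,p_b,p_c$ be their probabilities, and let $X$ be the cost of the node $I_1$.

In the decoy case, the cost of $I'$ is at least $X$, plus the cost of $\lambda I_2$, plus the processor-time given to $J$. By restriction,
\[
\E[\text{cost}\mid\text{decoy}]\geq1+(L-1)+wp_b.
\]
In the trap case, restriction gives $\E[X\mid\text{trap}]\geq1$. Under (c) we have $X\geq2$, so also $\E[X\mid\text{trap}]\geq2p_c$. Under (b), the cost of $I'$ is at least $X+w$. Under (a), the sequential phase of $J$ starts no earlier than the completion of $I_1$, so the cost is at least $X+\sigma$. Therefore
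\[
\E[\text{cost}\mid\text{trap}]\geq1+(2p_c-1)^++\sigma p_a+wp_b.
\]
Combine the two cases, using $w=\alpha\sigma$ and $\sigma\leq1$:
\[
\E[\text{cost}]\geq\Lambda+\alpha\sigma\bigl((2p_c-1)^++1-p_c\bigr)
=\Lambda+\alpha\sigma\max(p_c,1-p_c)\geq C,
\]
where $C=\Lambda+\alpha\sigma/2$.

\emph{The parallel work.} We have $\E[1+\lambda]=\Lambda+\alpha\delta$. Since $\delta\leq\sigma/6$,
\[
\E\Par(I')\leq3\alpha(\Lambda+\alpha\delta)+\alpha^2\sigma\leq3\alpha C.
\]

\emph{The sequential work.} In the decoy case, $J$ has sequential work $2=L\sigma$, so
\[
\Seq(I')\leq L\sigma+(\Seq(I_1)-\sigma)^++(L-1)(\Seq(I_2)-\sigma)^+.
\]
The mean of this bound is at most $L\sigma+L\delta$. In the trap case,
\[
\Seq(I')\leq\sigma+(\Seq(I_1)-\sigma)^++\delta\Seq(I_2),
\]
with mean at most $\sigma+2\delta$. Hence $\E\Seq(I')\leq\Lambda\sigma+L\delta$.

It follows that $\frac1CI'$ is $\sigma_\delta$-hard, with $\sigma_\delta=(\Lambda\sigma+L\delta)/C$. As $\delta\to0$,
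\[
\frac1{\sigma_\delta}\longrightarrow\frac1\sigma+\frac\alpha{2\Lambda}
>\frac1\sigma+\frac\alpha{2L}=\frac1\sigma+\frac{\alpha\sigma}4.
\]
So for $\delta$ small enough, $1/\sigma_\delta^2\geq1/\sigma^2+\alpha/2$.
\end{proof}

A single sequential job of work $1$ is $1$-hard. After $\kappa-1$ applications of Lemma~\ref{lem:step}, we have $1/\sigma^2=1+\alpha(\kappa-1)/2\geq\alpha\kappa/2$. This proves:

\begin{lemma}\label{lem:hard}
For every integer $\kappa\geq1$ and every $\alpha\in(0,1)$, there is a random series-parallel instance $I$ of width $\kappa$, made of \PS{} jobs, on which every strategy has expected cost at least $1$, while $\E\Par(I)\leq3\alpha$ and $\E\Seq(I)\leq\sqrt{2/(\alpha\kappa)}$.
\end{lemma}

\begin{proposition}\label{prop:mslow}
For $s\geq1$, no randomized non-clairvoyant algorithm is $s$-speed $c$-competitive for the makespan with $c<\frac17(\kappa/s)^{1/3}$, even on \PS{} jobs.
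\end{proposition}

\begin{proof}
Take $I$ from Lemma~\ref{lem:hard} with $\alpha=\frac13(s^2\kappa)^{-1/3}$, and multiply all its parallel works by $s$. Fix the random choices of the algorithm. Dividing its allocations by $s$ gives a strategy for $I$ with the same makespan that uses at most one processor. The cost of this strategy is at most twice its makespan. So the expected makespan is at least $1/2$, and this remains true on average over the random choices. On the other hand, Fact~\ref{fact:greedy} gives
\[
\E\OPT\leq3\alpha s+\sqrt{2/(\alpha\kappa)}=(1+\sqrt6)(s/\kappa)^{1/3}.
\]
We must have $c\cdot\E\OPT\geq1/2$, and $2(1+\sqrt6)<7$.
\end{proof}

Each application of Lemma~\ref{lem:step} at least doubles the number of jobs. A different construction shows that the ratio is not polylogarithmic in that number either.

\begin{proposition}\label{prop:n}
For $n=4^d$, there is a series-parallel graph with $n$ jobs on which every randomized non-clairvoyant algorithm with $s$ processors has makespan ratio at least $n^{1/70}/\sqrt s$.
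\end{proposition}

\begin{proof}
Every job has a single phase with $\Gamma(\rho)=\sqrt\rho$. Let $R_0$ be one job of work $1$. To build $R_{d+1}$, take independent copies $I_1,\ldots,I_4$ of $R_d$ and an independent uniform $a\in\{1,2\}$. Compose two branches in parallel. Branch $i\in\{1,2\}$ starts with $I_i$. It continues with $\frac12I_3$ if $i=a$, and with $\frac1{1000}I_4$ otherwise.

Multiplying all allocations by $\rho$ divides all durations by $\sqrt\rho$. So two branches that take times $T_1$ and $T_2$ on one processor can share it and finish in time $\sqrt{T_1^2+T_2^2}$, as in~\cite{PM}. Since $\sqrt{1.5^2+1.001^2}<1.8034$, we get $\OPT(R_d)\leq1.8034^d$.

Call $\int\sqrt{x_H(t)}\,dt$ the \emph{effort} spent on a node $H$ that receives $x_H(t)$ processors. We show by induction that every strategy spends expected effort at least $e_d=1.84^d$ on $R_d$. This is clear for $d=0$. In $R_{d+1}$, let $X_1,X_2,Z$ be the efforts spent on $I_1$, $I_2$ and $\frac12I_3$. Let $f\in\{1,2\}$ be the index of the first of $I_1,I_2$ to complete, with $f=1$ in case of a tie. Since $\sqrt{x_1+x_2}\geq(\sqrt{x_1}+\sqrt{x_2})/\sqrt2$, the total effort is at least $(X_1+X_2+Z)/\sqrt2$. If $a\neq f$, then $\frac12I_3$ starts after both $I_1$ and $I_2$ have completed, and the total effort is at least $(X_1+X_2)/\sqrt2+Z$.

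The index $f$ depends only on $I_1$ and $I_2$. So the events $a=f$ and $a\neq f$ have probability $1/2$ and are independent of $(I_1,\ldots,I_4)$. Condition on either event. Then $a$ has no effect before $I_f$ completes, and at that time it is determined by the observed completions. The restriction argument thus still applies, and $X_1,X_2,Z$ have conditional means at least $e_d$, $e_d$ and $e_d/2$. The expected total effort is at least
\[
\Bigl(\sqrt2+\frac{1+1/\sqrt2}4\Bigr)e_d>1.84\,e_d.
\]
With $s$ processors, the effort is at most $\sqrt s$ times the makespan. Finally, $1.84/1.8034>4^{1/70}$.
\end{proof}

\section{Collections of series-parallel sets}
\label{sec:many}

\subsection{\EQ$\circ$\RT{} and \LP$\circ$\RT{} algorithms}

Let $N(t)$ be the number of active sets at time $t$. \EQ$\circ$\RT{} gives $s/N(t)$ processors to each of them. \LP$\circ$\RT{} has a parameter $\beta\in(0,1)$ and follows the rule of~\cite{EP}: it divides the $s$ processors equally among the $\lceil\beta N(t)\rceil$ most recently released active sets, with ties broken in a fixed order. Both algorithms run \RT{} inside each set.

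As in~\cite{RS07,RS08}, we show that a whole set behaves like one job whose parallel and sequential works are inflated. Recall that $b=\sqrt{\kappa/h}$.

\begin{lemma}\label{lem:collapse}
Let $\gamma>0$. The time during which $S_i$ is active can be split into two parts $\Sigma_i$ and $\Pi_i$ such that
\[
|\Sigma_i|\leq(1+1/\gamma)\,b\,F_i^*\qquad\text{and}\qquad
P_i:=\int_{\Pi_i}x_{S_i}(t)\,dt\leq(1+\gamma)\,h\,W_i^*.
\]
\end{lemma}

\begin{proof}
Write $x=x_{S_i}$ and $T=(1+1/\gamma)\,b\,D(S_i)$. If $S_i$ is active for time at most $T$, let $\Pi_i$ be empty. Otherwise let $\Sigma_i$ be a part of length $T$ on which $x$ is largest. There is then a threshold $\varphi$ with $x\geq\varphi$ on $\Sigma_i$ and $x\leq\varphi$ on $\Pi_i$. If $\varphi=0$, then $P_i=0$. If $\varphi>0$, take $g=\varphi/(\gamma h)$, so that
\[
\Psi(x/h,g)\geq\frac{\min(x,\varphi)}{(1+\gamma)h}.
\]
Now~\eqref{eq:root} gives
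\[
\frac{P_i+\varphi T}{(1+\gamma)h}\leq W(S_i)+\frac{\varphi\,b\,D(S_i)}{\gamma h}
=W(S_i)+\frac{\varphi T}{(1+\gamma)h}.
\]
So $P_i\leq(1+\gamma)hW(S_i)$. In all cases the lemma follows from~\eqref{eq:opt}.
\end{proof}

\subsection{Competitiveness of \EQ$\circ$\RT{} and \LP$\circ$\RT}

Given Lemma~\ref{lem:collapse}, the next two proofs are adaptations of the analyses of~\cite{ECBD} and~\cite{EP} respectively. Let $\ell(t)$ be the number of indices $i$ with $t\in\Sigma_i$. Then $F(\cA)=\int N$ and $\int\ell\leq(1+1/\gamma)\,b\,F(\cO)$.

\begin{proposition}\label{prop:batch}
For $1\leq s\leq\kappa$, \EQ$\circ$\RT{} with $h=(s^2\kappa)^{1/3}$ is $s$-speed $8(\kappa/s)^{1/3}$-competitive on batches.
\end{proposition}

\begin{proof}
Take $\gamma=1$. Every active set receives $s/N$ processors, so
\[
s\int\frac{(N-\ell)^2}N=\sum_{i,j}\int_{\Pi_i\cap\Pi_j}\frac sN
\leq\sum_{i,j}\min(P_i,P_j)\leq2h\sum_{i,j}\min(W_i^*,W_j^*).
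\]
Number the sets by their completion times in $\cO$. Then $F_j^*\geq\sum_{i\leq j}W_i^*$, so the last sum is at most $2F(\cO)$. Since $N\leq2\ell+(N-\ell)^2/N$, we obtain
\[
F(\cA)\leq(4b+4h/s)\,F(\cO)=8(\kappa/s)^{1/3}F(\cO).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:laps}
Let $0<\epsilon\leq1$ and $1+\epsilon\leq s\leq\kappa$. With $\beta=\epsilon/5$ and $h=s/(1+\epsilon)$, \LP$\circ$\RT{} is $s$-speed $250\,\epsilon^{-3}\sqrt{\kappa/s}$-competitive for arbitrary release dates.
\end{proposition}

\begin{proof}
Take $\gamma=\beta$. Since $\beta\leq1/5$, we have $1+\beta\leq(1-2\beta)(1+5\beta)$, that is, $(1+\beta)h\leq(1-2\beta)s$.

Let $u_i(t)$ be the processor-time that $S_i$ receives in $\cA$ during $\Pi_i\cap[0,t]$. Let $v_i(t)$ be $P_i/W_i^*$ times the processor-time that it receives in $\cO$ during $[0,t]$, with $v_i=0$ if $W_i^*=0$. Both functions grow from $0$ to $P_i$. By Lemma~\ref{lem:collapse}, $\sum_iv_i'\leq(1+\beta)h$. Rank the sets that are active in $\cA$ from $1$ (the oldest) to $N$, and let
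\[
\Phi(t)=\sum_{S_i\text{ active}}\operatorname{rank}_i(t)\,\bigl(v_i(t)-u_i(t)\bigr)^+.
\]
A release leaves $\Phi$ unchanged, and a completion does not increase it.

Let $N^*(t)$ be the number of sets active in $\cO$, and let $q=\lceil\beta N\rceil$. Each of the $q$ served sets has rank at least $(1-\beta)N$. At least $q-\ell-N^*$ of them have $t\in\Pi_i$ and are already completed in $\cO$. For such a set, $(v_i-u_i)^+=P_i-u_i$ decreases at rate $s/q$. Therefore, between events and while $N>0$,
\[
\Phi'\leq(1+\beta)hN-(1-\beta)N\,\frac sq\,(q-\ell-N^*)
\leq-\beta sN+\frac s\beta(\ell+N^*).
\]
The potential is zero at the start and at the end. Integrating gives
\[
F(\cA)\leq\beta^{-2}\int(\ell+N^*)\leq\beta^{-2}\bigl((1+1/\beta)b+1\bigr)F(\cO).
\]
Since $1\leq b\leq\sqrt{2\kappa/s}$ and $2+1/\beta\leq7/\epsilon$, the factor is at most $175\sqrt2\,\epsilon^{-3}\sqrt{\kappa/s}$, and $175\sqrt2<250$.
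\end{proof}

\subsection{Release dates cost a square root}

In a long stream of sets, an algorithm cannot spend much more than $s$ times the processor-time of the optimum. This leads us to use Lemma~\ref{lem:hard} with $\alpha$ of order $1/s$.

\begin{proposition}\label{prop:rellow}
For $s\geq1$, no randomized non-clairvoyant algorithm is $s$-speed $c$-competitive for the setflowtime with release dates with $c<\frac1{111}\sqrt{\kappa/s}$, even on \PS{} jobs.
\end{proposition}

\begin{proof}
Let
\[
\alpha=\frac1{24s},\qquad\sigma=\sqrt{\frac2{\alpha\kappa}}=\sqrt{\frac{48s}\kappa},
\qquad\mu=\frac\sigma{3\alpha},\qquad\Delta=2\sigma.
\]
Take $I$ from Lemma~\ref{lem:hard}. Let $K$ be $\kappa+1$ times the largest value of $\Par(I)+\Seq(I)$ on the support. From any state, giving one processor to each available job completes $I$ at an additional cost of at most $K$. Choose an integer $m\geq K/\Delta$.

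The variable $Z=\mu\Par(I)+\Seq(I)$ has mean at most $\Delta$. Replacing $I$ by $I^{(M)}$ preserves the conclusions of Lemma~\ref{lem:hard} and the bound $K$. We may thus assume that $\E(Z-\Delta)^+\leq\Delta/m$. Let $S_1,\ldots,S_m$ be independent copies of $I$ with all parallel works multiplied by $\mu$, and release $S_i$ at time $i\Delta$. Let $Z_i=\Par(S_i)+\Seq(S_i)$, which is distributed as $Z$.

\emph{The optimum.} Serve the sets in order of release, each as in Fact~\ref{fact:greedy}. Their flowtimes satisfy $F_i^*\leq(F_{i-1}^*-\Delta)^++Z_i$, with $F_0^*=0$. By induction, $F_i^*\leq\Delta+\sum_{j\leq i}(Z_j-\Delta)^+$. Hence $\E\OPT\leq2m\Delta$.

\emph{The algorithm.} Fix its random choices. Let $F_i$ be the flowtime of $S_i$, and $U_i$ the processor-time that $S_i$ receives before time $2m\Delta$. Fix all the sets except $S_i$, and consider the following strategy for $I$. Until time $2m\Delta$, it copies the allocations of the algorithm in $S_i$, divided by $\mu$. After that, it gives one processor to each available job. The second stage is needed only if $F_i\geq m\Delta\geq K$. So the cost of this strategy is at most $2F_i+U_i/\mu$, and its expected cost is at least $1$. Moreover,
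\[
\sum_i\frac{U_i}\mu\leq\frac{2m\Delta s}\mu=12\alpha sm=\frac m2.
\]
Summing over $i$ gives $\E\sum_iF_i\geq m/4$, and this remains true on average over the random choices. It follows that
\[
c\geq\frac{m/4}{2m\Delta}=\frac1{16\sigma}>\frac1{111}\sqrt{\kappa/s}.\qedhere
\]
\end{proof}

\end{document}
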